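# Tight Regret Bounds for Staged LinUCB with Latent State Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far one can improve the guarantees of staged LinUCB, the strategy of Li and Stoltz (2026) for linear contextual bandits driven by a hidden Markov chain. They proved a regret bound of order $T^{7/8}$ and asked whether $T^{3/4}$ is attainable, whether it is unavoidable, and whether stages can be dropped. We first show that, with their form of confidence bonus, the best achievable rate is $T^{2/3}$ up to logarithmic factors. The lower bound covers all stage lengths, regularization parameters, and deterministic nondecreasing bonus schedules. We then show that stages of length $\ell$ force a worst-case regret of order $T/\ell+\ell$, with their bonus or the classic one, however much the bonus is inflated. In the example behind the term $T/\ell$, the dimension is constant, the chain forgets its past in two rounds, and the optimal action is never played. A matching upper bound holds for the classic bonus with uninformative contexts.

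## 1. Introduction and Related Works

In linear contextual bandits, LinUCB (Abbasi-Yadkori et al., 2011) plays the action that maximizes a least-squares estimate plus a confidence bonus. Nelson et al. (2022) let the contexts follow a hidden Markov model [HMM], with rewards linear in the posterior distribution of the state, called the belief. Li and Stoltz (2026) let the rewards depend on the state itself. Past rewards then carry information on the current state, so the regression errors are no longer martingale increments. Their remedy is to update the estimate only once per stage of $\ell$ rounds.

**Motivation.** Their theory uses $\ell\approx T^{3/4}$ and a bonus proportional to $\|G^{-1}\psi\|_2$, where $G$ is the Gram matrix and $\psi$ the feature vector. The classic bonus is proportional to $\|G^{-1/2}\psi\|_2$. In their simulations, very short stages work well, and they ask whether these two devices serve only the analysis. We determine the worst-case cost of each.

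**Specific literature review.** With independent noise, stages add a term of order $\ell$ to the regret (Han et al., 2020), so short stages are harmless. With dependent rewards, existing strategies play arms in growing batches (Grünewälder and Khaleghi, 2019), keep only well-separated samples (Khaleghi, 2024), or delay the feedback (Abélès et al., 2025).

Several failures of optimistic strategies are known. They arise when actions control the chain (Fiez et al., 2018), when the bonus is too small for the autocorrelation (Fan and Glynn, 2021), or when the confidence radius is small (Ben Yahmed et al., 2026). In our main example, the chain is exogenous and the radius may be arbitrarily large.

That example borrows an idea of Hamidi and Bayati (2020). They defeat linear Thompson sampling by adding up small biases over many coordinates, and their failure is repaired by inflating the posterior. For the bias of adaptively collected means, see also Nie et al. (2018).

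### Main Contributions; Comparison to Li and Stoltz (2026)

**Contribution 1: The exact exponent for their bonus.** Retuning their strategy improves $T^{7/8}$ to $T^{2/3}$, with beliefs estimated by their spectral subroutine (Theorem 1). Hence $T^{3/4}$ is avoidable in both reward models. No tuning improves on $T^{2/3}$ (Theorem 2).

**Contribution 2: The exact cost of the stage length.** With either bonus, stages of length $\ell$ can cost $T/\ell$ (Theorem 3). The trade-off $T/\ell+\ell$ is tight on a class of chains that forget in two rounds (Theorem 4 and Corollary 5). On this class, a $\sqrt T$ regret requires stages of about $\sqrt T$ rounds.

### Outline

Sections 2 and 3 describe the model and the strategies. Section 4 states the results and sketches the main construction. Appendices A–C contain the full proofs.

## 2. Settings, Notation, and Regret Definitions

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\|u\|_G=\sqrt{u^\top Gu}$, and denote the tensor product by $\otimes$.

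**HMM and rewards.** An unobserved Markov chain $(h_t)$ on $[H]$ emits contexts $x_t\sim\nu_{h_t}$. At round $t$, the learner sees $x_t$, picks $a_t$ in a finite set, and observes $r_t(a_t)$, where
$$r_t(a)=\varphi(a,x_t)^\top\theta^\star_{h_t}+\eta_t(a).$$
The map $\varphi$ is known and takes values in $\mathbb R^d$. We assume $\|\varphi\|_2\le1$, $|\varphi^\top\theta^\star_h|\le1$ and $\|\theta_h^\star\|_2\le C_\theta$, and we write $\theta^\star=(\theta^\star_h)_{h\in[H]}$.

Given the whole past and $(h_t,x_t)$, each $\eta_t(a)$ is centered, with second moment at most $C_\eta$. Given $h_t$, later states and contexts are independent of all other variables up to round $t$.

**Beliefs.** Let $b_t(h)=\mathbb P(h_t=h\mid x_{1:t})$. The *simplified model* replaces $\theta^\star_{h_t}$ by $\sum_hb_t(h)\theta^\star_h$ in the rewards. A subroutine computes a probability vector $\hat b_t$ from $x_{1:t}$, with cumulative squared error
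$$\mathcal E_T=\sum_{t\le T}\|\hat b_t-b_t\|_1^2 .$$
Under their regularity Assumption 3.2, Li and Stoltz (2026, Lemma 3.3) give a spectral subroutine with the following guarantee. With probability at least $1-\delta$, its error at every round $t$ after a burn-in of order $1+\ln(1/\delta)$ is of order $t^{-1/2}$, up to logarithmic factors. On that event, $\mathcal E_T$ is polylogarithmic in $T$.

**Forgetting.** Let $g_j$ be the supremum, over $h,h'$ and the contexts, of
$$\tfrac12\bigl\|\mathbb P(h_t=\cdot\mid h_{t-j}=h,\,x_{t-j+1:t})-\mathbb P(h_t=\cdot\mid h_{t-j}=h',\,x_{t-j+1:t})\bigr\|_1 .$$
Assumption 4.1 of Li and Stoltz states that $g_j\le\gamma^j$ for some $\gamma<1$. We call an integer $L\ge1$ a *forgetting time* if $g_L\le T^{-1/2}$. Under their assumption, $L=\lceil\ln T/(1-\gamma)\rceil$ is one, for $T\ge2$.

**Regret.** The pseudo-regret is
$$R_T=\sum_{t\le T}\Bigl(\max_a\,\bigl(b_t\otimes\varphi(a,x_t)\bigr)^\top\theta^\star-\bigl(b_t\otimes\varphi(a_t,x_t)\bigr)^\top\theta^\star\Bigr).$$
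The actual regret is $\sum_{t\le T}(r_t(a_t^\star)-r_t(a_t))$, where $a^\star_t$ attains the maximum above. The notation $\widetilde O$ hides polynomial factors in $\ln T$, $d$, $H$, $L$, $C_\theta$, $C_\eta$ and $1/\delta$.

## 3. Algorithms: Staged LinUCB and Its Tunings

Set $\psi_{t,a}=\hat b_t\otimes\varphi(a,x_t)$ and $\psi_t=\psi_{t,a_t}$. These vectors have norm at most $1$. Let
$$G_n=\lambda I+\sum_{t\le n}\psi_t\psi_t^\top,\qquad \hat\theta_n=G_n^{-1}\sum_{t\le n}\psi_t\,r_t(a_t)\quad(n\ge1),\qquad \hat\theta_0=\mathbf 1/\lambda .$$
Stage $s$ consists of the rounds $(s-1)\ell+1,\dots,s\ell$. In these rounds, staged LinUCB plays
$$a_t\in\operatorname*{argmax}_a\Bigl\{\psi_{t,a}^\top\hat\theta_{(s-1)\ell}+\beta_s\bigl\|G_{(s-1)\ell}^{-p}\,\psi_{t,a}\bigr\|_2\Bigr\},\tag{1}$$
with ties broken by a fixed order on the actions. Bonus terms that do not depend on $a$ have no effect and are omitted. We also allow the bonus to be dropped in the first stage.

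A *tuning* consists of $\ell\ge1$, $\lambda>0$, $p\in\{1/2,1\}$, and radii $\beta_s\ge0$. The radius $\beta_s$ may depend on the actions and contexts of earlier stages, for instance through $\det G_{(s-1)\ell}$. A tuning is *optimistic* if
$$\max\{1,\lambda^p\}\le\beta_1\le\beta_2\le\cdots .$$
The term $\lambda^p$ is the usual allowance for the regularization bias.

Theorem 4.2 of Li and Stoltz uses $p=1$. Their Theorem A.1, for the simplified model, uses $p=1/2$ and $\ell=1$. Both tunings have deterministic nondecreasing radii and a first-stage bonus that does not depend on the action. Setting $\beta_1=\beta_2$, both are optimistic when $C_\theta\ge1$.

## 4. Regret Bounds

### 4.1. The Best Rate for the Bonus of Li and Stoltz

**Theorem 1.** *Let $L$ be a forgetting time. Take $p=1$, $\ell=\lceil T^{2/3}\rceil$, $\lambda=T^{1/3}$, and the constant radius $\beta=(\sqrt HC_\theta+2L+1)\,T^{1/3}$. Then, with probability at least $1-\delta$,*
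$$R_T=\widetilde O\bigl((1+\mathcal E_T)\,T^{2/3}\bigr).$$
*In the simplified model, the same bound holds with $L=1$ and no forgetting assumption.*

The closed-form bound is (4) in Appendix A. The original analysis makes the bonus cover the whole estimation error. Here it covers the error only up to a slack of order $T^{-1/3}$ that is common to all actions. As a result, the tuning needs neither $\delta$, nor $C_\eta$, nor a bound on the belief error.

**Theorem 2.** *Let $T\ge10^6$. Consider any tuning with $p=1$ and deterministic nondecreasing radii, possibly depending on $T$. There is an instance with two actions, one context, and $d=H=C_\theta=C_\eta=1$, on which*
$$\mathbb P\bigl(R_T\ge T^{2/3}/64\bigr)\ge1/4 .$$

When $H=1$, the two reward models coincide and beliefs are exact. The barrier at $T^{2/3}$ therefore comes from the form of the bonus.

### 4.2. The Cost of the Stage Length

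The next result applies to both bonuses.

**Theorem 3.** *Let $\ell\ge1$ and $\gamma\in(0,1)$. Set $\rho=1+\ell(1-\gamma)/\gamma$ and $k=\lceil c\rho^2\rceil$, where $c$ is an absolute constant. There is a stationary instance with the following properties.*

- *It has one context, $k+2$ actions, $d=k+1$, $H=k^2$, $C_\theta=1$, and $\eta_t\equiv0$.*
- *It satisfies $g_1\le\gamma$ and $g_j=0$ for $j\ge2$.*
- *For every optimistic tuning with stage length $\ell$, run with exact beliefs, the optimal action is never played with probability at least $1-e^{-\beta_1}$. On this event,*
$$R_T\ge\frac{T}{k^3\ell}\qquad\text{for all }T\ge1 .$$

The instance depends only on $\ell$ and $\gamma$. It meets the boundedness, noise and forgetting assumptions of Li and Stoltz, with zero belief error. Thus no stage length chosen as a function of $\gamma$ alone ensures sublinear regret, however small $\gamma>0$ is. The actual regret is linear too (Remark C.4).

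For $\gamma=\ell/(\ell+1)$ we have $\rho=2$, so $k$ equals the absolute constant $k_0=\lceil4c\rceil$. The lower bound is then of order $T/\ell$, and this order is attained.

**Theorem 4.** *Assume that the chain is stationary, that all $\nu_h$ are equal, and that $\hat b_t=b_t$. Let $L$ be a forgetting time. For every $\ell\le T$, there is an optimistic tuning with stage length $\ell$ and $p=1/2$ such that, with probability at least $1-2\delta$,*
$$R_T=\widetilde O(T/\ell+\ell).$$

Let $\mathcal C$ be the class of stationary instances with one context, exact beliefs, $g_2=0$, $d\le k_0+1$, $H\le k_0^2$, and $C_\theta=C_\eta=1$.

**Corollary 5.** *For every $\ell\le T$, the smallest bound on $R_T$ that an optimistic tuning with stage length $\ell$ can guarantee on $\mathcal C$ with probability $9/10$ is $T/\ell+\ell$, up to constant and logarithmic factors.*

*Proof.* The upper bound is Theorem 4 with $L=2$. Theorem 3 gives the lower bound $T/(k_0^3\ell)$. Case 1 of Appendix B gives the lower bound $\ell$. ∎

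### 4.3. Proof Sketch for Theorem 3

The instance has a safe action, $k$ decoys with a small positive mean, and an optimal action whose feature is a multiple of the sum of the decoys' features. The optimal action has a small bonus, and its value is estimated through the decoys.

At each round, one random decoy gets a large extra reward, which we call a spike. With probability $\gamma$, this spike is taken back at the next round. Inside a stage, the two effects cancel.

A spike in the last round of a stage can instead make the strategy keep a decoy that it was about to leave. The strategy thus pays back the spikes it collected. When it moves to a new decoy, it also sometimes pays back a spike that it never collected. Each switch therefore creates a negative bias.

Optimism keeps the indices of the decoys nearly tied, which forces a switch in a constant fraction of their stages. Inflating the radius increases the numbers of plays and of switches in the same proportion, so the bias per play persists. It is large enough to hide the optimal action forever.

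## 5. Limitations and Future Work

Our lower bounds concern the strategies (1) and are not minimax bounds. Indeed, Theorem 4 with $\ell\approx\sqrt T$ gives $\widetilde O(\sqrt T)$ on each of our hard instances.

The constant $c$ is very large, and we have not optimized it. The example says little about small problems such as the simulations of Li and Stoltz. It also uses exact beliefs and does not satisfy the rank conditions of their spectral subroutine.

Two questions remain open. The first is the cost of short stages when both $\gamma$ and the dimension are fixed, since Theorem 3 lets one of them vary with $\ell$. The second is whether Theorem 4 extends to informative contexts and estimated beliefs.

## A. Proofs of the Upper Bounds

In this appendix, $\lambda\ge1$ and $\iota=dH\ln(1+T)$. For $t$ in stage $s$, let $w_t=\|\psi_t\|_{G_{(s-1)\ell}^{-1}}\le1$. The matrix determinant lemma gives
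$$\sum_{t\le T}\|\psi_t\|^2_{G_t^{-1}}=\sum_{t\le T}\Bigl(1-\frac{\det G_{t-1}}{\det G_t}\Bigr)\le\ln\frac{\det G_T}{\det G_0}\le\iota.\tag{2}$$

### A.1. Three Standard Tools

The first tool is the doubling argument of Abbasi-Yadkori et al. (2011). Truncate the last stage at $T$. Call a stage *regular* if it is not the first one and $\det G$ at most doubles during it.

**Lemma A.1.** *At most $1+2\iota$ stages are irregular. The sum of $w_t$ over the rounds of regular stages is at most $\sqrt{2\iota T}$.*

*Proof.* The count follows from the last inequality in (2). Let $t$ belong to a regular stage $s$, and let $n=(s-1)\ell$. The eigenvalues of $G_n^{-1/2}G_tG_n^{-1/2}$ are at least $1$ and have product at most $2$. Hence $G_t\preceq2G_n$ and $w_t^2\le2\|\psi_t\|^2_{G_t^{-1}}$. Conclude by (2) and the Cauchy–Schwarz inequality. ∎

The second tool uses a recursion in the style of Lai and Wei (1982).

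**Lemma A.2.** *Let $(\mathcal F_t)$ be a filtration such that $\psi_t$ is $\mathcal F_t$-measurable. Let $y_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[y_t\mid\mathcal F_t]=0$ and $\mathbb E[y_t^2\mid\mathcal F_t]\le v$. With probability at least $1-\delta$,*
$$\Bigl\|\sum_{t\le n}y_t\psi_t\Bigr\|_{G_n^{-1}}^2\le v\iota/\delta\qquad\text{for all }n\le T .$$

*Proof.* Denote the left-hand side by $X_n$. Since $G_n^{-1}\preceq G_{n-1}^{-1}$, we have $\mathbb E[X_n\mid\mathcal F_n]\le X_{n-1}+v\|\psi_n\|^2_{G_n^{-1}}$. By (2), the process $X_n+v\bigl(\iota-\sum_{t\le n}\|\psi_t\|^2_{G_t^{-1}}\bigr)$ is a nonnegative supermartingale started at $v\iota$. Apply Ville's inequality. ∎

**Lemma A.3.** *Let $(Z_s)$ be an adapted sequence. Assume that, given the past, $Z_s$ is a sum of independent $[0,1]$-valued variables with total mean $\bar Z_s$. For $\zeta\in(0,1]$ and $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*
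$$\Bigl|\sum_{s\le n}(Z_s-\bar Z_s)\Bigr|\le\zeta\sum_{s\le n}\bar Z_s+\Lambda/\zeta\qquad\text{for all }n .$$

*Proof.* The conditional mean of $e^{\pm\zeta Z_s}$ is at most $\exp(\bar Z_s(e^{\pm\zeta}-1))\le\exp(\bar Z_s(\pm\zeta+\zeta^2))$. Apply Ville's inequality to the two resulting supermartingales. ∎

### A.2. Isolating the Beginning of Each Stage

Call a round *early* if it is among the first $L$ rounds of its stage, and *late* otherwise. Let
$$z_t=\varphi(a_t,x_t)^\top\Bigl(\theta^\star_{h_t}-\sum_hb_t(h)\theta_h^\star\Bigr)\in[-2,2],\qquad\Gamma=2+\sqrt{2C_\eta\iota/\delta}+\sqrt{2L^3\iota/\delta}.$$
In the simplified model, set $z_t=0$.

**Lemma A.4.** *With probability at least $1-\delta$, for all $n\in[T]$,*
$$G_n(\hat\theta_n-\theta^\star)=-\lambda\theta^\star+\sum_{t\le n,\ t\text{ early}}z_t\psi_t+Y_n,\qquad\text{where }\ \|Y_n\|_{G_n^{-1}}\le\Gamma+\sqrt{\mathcal E_T}.$$

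*Proof.* We have $r_t(a_t)=\psi_t^\top\theta^\star+o_t+\eta_t(a_t)+z_t$, with $|o_t|\le\|\hat b_t-b_t\|_1$. So $Y_n$ collects the terms $o_t\psi_t$, the terms $\eta_t(a_t)\psi_t$, and the terms $z_t\psi_t$ of late rounds.

If $\Psi$ has rows $\psi_1^\top,\dots,\psi_n^\top$, then $\Psi G_n^{-1}\Psi^\top\preceq I$. Therefore, as in Zanette et al. (2020), any real numbers $y_t$ satisfy
$$\Bigl\|\sum_{t\le n}y_t\psi_t\Bigr\|^2_{G_n^{-1}}\le\sum_{t\le n}y_t^2 .\tag{3}$$
By (3), the $o_t$ contribute at most $\sqrt{\mathcal E_T}$. By Lemma A.2, the noise contributes at most $\sqrt{2C_\eta\iota/\delta}$, with probability at least $1-\delta/2$.

Let $\mathcal G_t$ be generated by $x_{1:t}$ and by the states and noises up to round $t-L$. If $t$ is late, then $a_t$ and $\psi_t$ are $\mathcal G_t$-measurable, and $z_t$ is $\mathcal G_{t+L}$-measurable. The law of $h_t$ given $\mathcal G_t$ is $\mathbb P(h_t=\cdot\mid h_{t-L},x_{t-L+1:t})$. The belief $b_t$ is a mixture of these laws over the values of $h_{t-L}$. Hence
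$$|\mathbb E[z_t\mid\mathcal G_t]|\le2g_L\le2T^{-1/2},$$
and by (3) these conditional means contribute at most $2$.

The variables $z_t-\mathbb E[z_t\mid\mathcal G_t]$ have conditional variance at most $1$. As in Abélès et al. (2025), split the late rounds by their residue modulo $L$. Apply Lemma A.2 to each class, with risk $\delta/(2L)$. The Gram matrix of each class is $\preceq G_n$, so the total contribution is at most $L\sqrt{2L\iota/\delta}$. ∎

### A.3. Proof of Theorem 1

Work on the event of Lemma A.4, and let $\Gamma'=\Gamma+\sqrt{\mathcal E_T}$. Fix a stage $s\ge2$ with $n=(s-1)\ell<T$. At most $LT^{1/3}$ rounds up to $n$ are early.

If $\|\psi\|_2\le1$, then $\|\psi\|^2_{G_n^{-1}}\le\|G_n^{-1}\psi\|_2$. Therefore
$$\begin{aligned}|\psi^\top(\hat\theta_n-\theta^\star)|&\le(\sqrt HC_\theta+2L)\,T^{1/3}\,\|G_n^{-1}\psi\|_2+\Gamma'\,\|G_n^{-1}\psi\|_2^{1/2}\\&\le\beta\,\|G_n^{-1}\psi\|_2+\frac{\Gamma'^2}{4T^{1/3}},\end{aligned}$$
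where the second line uses $\Gamma'\sqrt y\le T^{1/3}y+\Gamma'^2/(4T^{1/3})$.

For each action $a$, the mean $(b_t\otimes\varphi(a,x_t))^\top\theta^\star$ is within $\|\hat b_t-b_t\|_1$ of $\psi_{t,a}^\top\theta^\star$. By (1), the regret of a round $t$ in stage $s$ is thus at most
$$2\beta\|G_n^{-1}\psi_t\|_2+\frac{\Gamma'^2}{2T^{1/3}}+2\|\hat b_t-b_t\|_1 .$$
We use this bound in regular stages, together with $\|G_n^{-1}\psi_t\|_2\le w_t/\sqrt\lambda$. Every other round costs at most $2$. Lemma A.1 yields
$$R_T\le2\ell(1+2\iota)+2\beta\sqrt{2\iota T/\lambda}+(\Gamma^2+\mathcal E_T)\,T^{2/3}+2\sqrt{T\mathcal E_T}.\tag{4}$$
Substituting $\ell$, $\lambda$ and $\beta$ concludes the proof. ∎

### A.4. Proof of Theorem 4

Take $\lambda=1$, and set
$$\Lambda=\ln(4/\delta),\qquad W=\sqrt{2\iota T}+\ell(1+2\iota),\qquad\Xi=3L(W+2\Lambda)/\ell+2\Lambda .$$
Use the constant radius $\beta=\sqrt HC_\theta+\Gamma+2\Xi$. This tuning is optimistic.

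The belief is constant, and each context is independent of the past. Given the earlier stages, the $w_t$ of stage $s$ are therefore i.i.d., with some mean $\bar w_s$. Apply Lemma A.3 twice with $\zeta=1/2$, once to the early rounds and once to all rounds. With probability at least $1-\delta$, whenever $S\ell\le T$,
$$\sum_{t\le S\ell,\ t\text{ early}}w_t\le\frac{3L}2\sum_{s\le S}\bar w_s+2\Lambda\qquad\text{and}\qquad\frac\ell2\sum_{s\le S}\bar w_s\le\sum_{t\le S\ell}w_t+2\Lambda\le W+2\Lambda .$$
The last inequality is Lemma A.1. So the sum of $w_t$ over early rounds is at most $\Xi$.

For $t\le S\ell$, we have $\|\psi_t\|_{G_{S\ell}^{-1}}\le w_t$. Lemma A.4 with $\mathcal E_T=0$ then gives $\|\hat\theta_{S\ell}-\theta^\star\|_{G_{S\ell}}\le\beta$. Each round after the first stage thus costs at most $2\beta w_t$, and Lemma A.1 yields
$$R_T\le2\ell(1+2\iota)+2\beta\sqrt{2\iota T}.$$
Finally, $\beta=\widetilde O(1+\sqrt T/\ell)$ and $\sqrt T\le T/\ell+\ell$. ∎

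## B. Proof of Theorem 2

We use instances with $d=H=1$ and two actions, with features $\varphi(0)=0$ and $\varphi(1)=\phi\in(0,1]$. A single action is played throughout each stage.

**Case 1: $\ell>T^{2/3}$.** Take $\phi=1$ and no noise. The action of the first stage does not depend on $\theta^\star$. For one of the values $\theta^\star=\pm1$, we thus have $R_T\ge\min\{\ell,T\}$. This bound holds for every tuning and every $\ell$.

From now on, $\ell\le T^{2/3}$. Consider a stage $s\ge2$. Suppose that action 1 has been played $n$ times before it, with total reward $\Sigma$. In (1), action 0 has index $0$, and action 1 has index
$$\frac{\phi\,(\phi\Sigma+\beta_s)}{\lambda+n\phi^2}.\tag{5}$$
Let $T_1$ be the number of rounds $t\le T$ whose stage satisfies $s=1$ or $\beta_s<T^{1/3}$. By monotonicity, these are the first $T_1$ rounds.

**Case 2: $T_1\le T/2$.** Take $\phi=T^{-1/3}$, $\theta^\star=-1$ and no noise. Then $\phi\Sigma=-nT^{-2/3}>-T^{1/3}$. So (5) is positive in all rounds after $T_1$, and $R_T\ge T^{2/3}/2$.

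**Case 3: $T_1>T/2$.** Take $\phi=1$, $\theta^\star=T^{-1/3}/16$ and standard Gaussian noise. The successive rewards of action 1 can be drawn in advance as an i.i.d. sequence. Pick a multiple $n$ of $\ell$ in $[16T^{2/3},17T^{2/3}]$. Then
$$\frac{T^{1/3}+n\theta^\star}{\sqrt n}\le\frac14+\frac{\sqrt{17}}{16}<0.51 .$$
So, with probability at least $1/4$, the first $n$ rewards sum to less than $-T^{1/3}$.

On this event, if action 1 reaches $n$ plays, then (5) stays negative until round $T_1$. Since $T\ge10^6$, we get
$$R_T\ge\theta^\star\bigl(T/2-17T^{2/3}\bigr)\ge T^{2/3}/64 .\qquad∎$$

## C. Proof of Theorem 3

### C.1. The Instance

Set $\varepsilon=10^{-6}$ and $c=(16000/\varepsilon)^2$. Define
$$\mu=\frac8{\sqrt k},\qquad\kappa=\frac{\varepsilon}{20\rho},\qquad A=\frac{\kappa k}{\gamma},\qquad\Delta=\frac1{k^3\ell}.$$
The choice of $k$ gives $\kappa\ge100\mu$. Since $1\le\gamma\rho\le\rho$, it also gives $200\le A\le k$.

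**The chain.** Let $(v_t)_{t\ge0}$ and $(v'_t)_{t\ge1}$ be uniform on $[k]$, and let $(\xi_t)_{t\ge1}$ be Bernoulli with mean $\gamma$, all independent. Set
$$h_t=(u_t,v_t),\qquad\text{where }u_t=v_{t-1}\text{ if }\xi_t=1,\quad u_t=v_t'\text{ if }\xi_t=0 .$$
This is a stationary Markov chain on $[k]^2$, with uniform law $\pi$. Any two rows of its transition matrix are within total variation $\gamma$, so $g_1\le\gamma$. For $j\ge2$, the state $h_{t+j}$ is independent of $h_t$, so $g_j=0$. There is a single context, hence $b_t=\pi$.

**The rewards.** Let $e_0,\dots,e_k$ be the *negatives* of the canonical basis vectors of $\mathbb R^{k+1}$. The sign matters only in the first stage. The actions are a safe action $0$, the decoys $i\in[k]$, and an action $\star$. We set
$$\varphi(j)=e_j\quad(0\le j\le k),\qquad\varphi(\star)=\frac1{4\sqrt k}\sum_{i\in[k]}e_i,$$
$$\theta^\star_{(u,v)}=\Delta\Bigl(e_0+\mu\sum_{i\in[k]}e_i+\ell A\,(e_v-e_u)\Bigr).$$
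Then $\|\theta^\star_h\|_2\le9\Delta+\sqrt2/k^2\le1$. Action $\star$ always pays $2\Delta$, action $0$ always pays $\Delta$, and each decoy has mean $\mu\Delta$. It therefore suffices to show that $\star$ is never played.

### C.2. Normalized Indices

We analyze the strategy with $\star$ removed from the maximum in (1). We will show that the index of $\star$ stays strictly below that maximum. By induction on the stages, the original strategy then plays the same actions.

Let $j_s$ be the action of stage $s$, with $j_0=0$. After $s$ stages, let $n_j(s)$ be the number of stages in which $j$ was played. Let $S_j(s)$ be the total reward obtained from $j$, divided by $\ell\Delta$. Put
$$\bar\lambda=\lambda H/\ell,\qquad\alpha_s=k^3H^{p-1/2}\ell^{1-p}\beta_{s+1},$$
$$N_j=\bar\lambda+n_j,\qquad m_j=S_j/N_j,\qquad B_j=\alpha_sN_j^{-p},$$
where the argument $s$ is omitted when clear.

Since $\|\pi\|_2^2=1/H$, the vector $\pi\otimes e_j$ is an eigenvector of $G_{s\ell}$ with eigenvalue $\ell N_j/H$. For $s\ge1$, the indices (1) of stage $s+1$, divided by $\Delta$, are thus
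$$I_j=m_j+B_j\quad(0\le j\le k),\qquad I_\star=\frac1{4\sqrt k}\Biggl(\sum_{i\in[k]}m_i+\Bigl(\sum_{i\in[k]}B_i^2\Bigr)^{1/2}\Biggr).\tag{6}$$

In the first stage, the actions $0,\dots,k$ are tied, with estimated reward $-1/\lambda$. Action $\star$ has the smaller estimate $-\sqrt k/(4\lambda)$ and no larger a bonus, so it is not chosen. Hence $j_{s+1}$ maximizes $I_j(s)$ over $0\le j\le k$ for every $s\ge0$.

Since the tuning is optimistic, $(\alpha_s)$ is nondecreasing and
$$\alpha_0\ge k^3\beta_1\ge k^3,\qquad\alpha_0\ge k^2\bar\lambda^p .\tag{7}$$

### C.3. Pivotal Stages Create a Bias

Fix a decoy $i$. Let $c_s$ be the indicator that $j_s$ would equal $i$ if $v_{(s-1)\ell}$ were replaced by $i$, with all other variables $v,v',\xi$ unchanged.

Before stage $s$, this replacement affects at most the last reward of stage $s-1$. It does not affect $\beta_s$. If $j_{s-1}=i$, it can only raise the index of $i$. If $j_{s-1}\ne i$, it can only lower the index of $j_{s-1}$, and it does so only when $v_{(s-1)\ell}=j_{s-1}$. Therefore
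$$\mathbb 1\{j_s=i\}\le c_s\le\mathbb 1\{j_s=i\}+\mathbb 1\{j_{s-1}=i\}+c_s\mathbb 1\{v_{(s-1)\ell}=j_{s-1}\}.\tag{8}$$
Call stage $s$ *pivotal* if $c_s=1$ and $j_s\ne i$. Let $C_i(s)=\sum_{\sigma\le s}c_\sigma$. Then $P_i=C_i-n_i$ counts the pivotal stages.

After the cancellations inside stage $s$, the normalized reward of decoy $i$ in that stage equals $\mu+A(Z_s^+-Z_s^--Z_s^\circ)$, where
$$\begin{aligned}Z_s^+&=\mathbb 1\{v_{s\ell}=i\}+\#\{t\text{ in stage }s:\ t<s\ell,\ v_t=i,\ \xi_{t+1}=0\},\\Z_s^-&=\#\{t\text{ in stage }s:\ \xi_t=0,\ v'_t=i\},\\Z_s^\circ&=\mathbb 1\{v_{(s-1)\ell}=i,\ \xi_{(s-1)\ell+1}=1\}.\end{aligned}$$
The means of $AZ_s^+$, $AZ_s^-$ and $AZ_s^\circ$ are $\kappa\rho$, $\kappa(\rho-1)$ and $\kappa$.

Let $U^+,U^-,U^\circ$ be the running sums of these three variables over the stages in which $i$ is played. Set $V_i=\mu n_i+A(U^++U^-+U^\circ)$. This bounds the sum of the absolute normalized stage rewards obtained from $i$.

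**Lemma C.1.** *With probability at least $1-e^{-\beta_1}$, for all decoys $i$ and at all times,*
$$V_i\le\varepsilon(n_i+\alpha_0)\qquad\text{and}\qquad S_i\le2\mu n_i-100\mu P_i+\mu\alpha_0/8 .\tag{9}$$

*Proof.* Let $\Lambda=\beta_1+\ln(8k)$ and $y=\Lambda/\mu$. For each decoy, we apply Lemma A.3 with $\zeta=\mu$ to four sequences. The total failure probability is at most $8ke^{-\Lambda}=e^{-\beta_1}$.

The first two sequences are $\mathbb 1\{j_s=i\}Z_s^\pm$. Each $Z_s^\pm$ is a sum of independent Bernoulli variables. It is independent of the variables $v,v',\xi$ with index at most $(s-1)\ell$, which determine $j_s$.

The other two are $c_sZ_s^\circ$ and $c_s\mathbb 1\{v_{(s-1)\ell}=j_{s-1}\}$. For them, the past at step $s$ is generated by $(v_t)_{t<(s-1)\ell}$ and $(v'_t,\xi_t)_{t\le(s-1)\ell}$. This past determines $c_s$ and $j_{s-1}$. The conditional means are therefore $c_s\kappa/A$ and at most $c_s/k$.

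When $Z_s^\circ=1$, the replacement that defines $c_s$ changes nothing. So $c_sZ_s^\circ=\mathbb 1\{j_s=i\}Z_s^\circ$, and the third sequence sums to $U^\circ$.

By (8) and the bound on the fourth sequence, $C_i\le2n_i+2C_i/k+y$. Hence $C_i\le3n_i+2y$. The other three bounds give
$$V_i\le\mu n_i+2\kappa(2\rho n_i+C_i)+3Ay\le(\mu+10\kappa\rho)\,n_i+4Ay$$
and
$$S_i\le\mu n_i+\kappa(n_i-C_i)+\mu\kappa(2\rho n_i+C_i)+3Ay\le2\mu n_i-\kappa P_i+4Ay.\tag{10}$$
We have $\mu+10\kappa\rho\le\varepsilon$ and $\kappa\ge100\mu$. Finally, $4Ay\le\mu\alpha_0/8$, because $32A\Lambda/\mu^2=Ak\Lambda/2\le k^3\beta_1\le\alpha_0$. ∎

The rest of the proof is deterministic and takes place on the event (9).

### C.4. Optimism Forces Many Pivotal Stages

**Lemma C.2.** *For all decoys $i,i'$ and at all times,*
$$B_i\ge1/2,\qquad|m_i|\le3\varepsilon B_i,\qquad N_{i'}\le(1+13\varepsilon)N_i+1 .$$

*Proof.* If $n_i\ge1$, then $N_iB_i\ge\alpha_0$, so (9) gives $|m_i|\le\varepsilon(1+B_i)$. This bound is trivial if $n_i=0$.

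By (7), $B_0\ge(\bar\lambda/N_0)^p\ge\bar\lambda/N_0=1-m_0$. Thus $I_0\ge1$ at all times.

Initially $B_i\ge k^2$, and $B_i$ can decrease only when $i$ is played. If $j_{s+1}=i$, then $I_i(s)\ge1$, so $B_i(s)\ge(1-\varepsilon)/(1+\varepsilon)\ge3/4$. It follows that $B_i(s+1)\ge\frac23\cdot\frac34$ if $N_i(s)\ge2$. Otherwise, $B_i(s+1)\ge\alpha_0/3$. This proves the first claim, and the second follows.

Whenever $i'$ is selected, $(1-3\varepsilon)B_i\le I_i\le I_{i'}\le(1+3\varepsilon)B_{i'}$. Since $p\ge1/2$, this gives $N_{i'}\le(1+13\varepsilon)N_i$ just before the play. The third claim follows because $N_i$ is nondecreasing. ∎

**Lemma C.3.** *If a decoy $i$ satisfies $B_i(s)<16$, then $P_i(s)\ge n_i(s)/50$.*

*Proof.* *Step 1: Preparation.* Let $N=N_i(s)$. Then $16N^p>\alpha_s\ge\alpha_0$. By (7), this implies $N\ge\alpha_0/16\ge10^4$ and $N\ge2\bar\lambda$.

Let $\sigma_1<\dots<\sigma_M$ be the times $\sigma<s$ such that $j_{\sigma+1}=i$ and $N_i(\sigma)\ge N/2$. There are $M=\lfloor N/2\rfloor$ of them. On the window $[\sigma_1,\sigma_M]$, Lemma C.2 and (9) show that every decoy $j$ satisfies
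$$N/3\le N_j\le2N,\qquad V_j\le18\varepsilon N,\qquad|m_j|\le54\varepsilon .$$

Set $\omega_\sigma=N^p/\alpha_\sigma$. This sequence is nonincreasing. On the window it lies in $[1/16,4]$, where the upper bound comes from $B_i\ge1/2$. Consider the rescaled indices
$$J_j(\sigma)=\omega_\sigma I_j(\sigma)=f\bigl(N_j(\sigma)\bigr)+\omega_\sigma m_j(\sigma),\qquad f(y)=(N/y)^p .$$
The function $f$ is decreasing, with $|f'|\ge1/(2N)$ on $(0,N]$ and $|f'|\le9/N$ on $[N/3,\infty)$.

A play of decoy $j$ with normalized reward $r$ changes $m_j$ by $(r-m_j)/(N_j+1)$. On the window, the total variation of $m_j$ is therefore at most
$$\frac3N\bigl(18\varepsilon N+2N\cdot54\varepsilon\bigr)=378\varepsilon .$$
The total variation of $\omega m_j$ is then at most $4\cdot378\varepsilon+4\cdot54\varepsilon=1728\varepsilon$.

*Step 2: The strategy leaves $i$ often.* Fix a decoy $i'\ne i$, and let $D=J_i-J_{i'}$. Then $D(\sigma_q)\ge0$ for all $q$. By Lemma C.2,
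$$D(\sigma_1)\le\frac9N(13\varepsilon N+1)+8\cdot54\varepsilon=549\varepsilon+\frac9N .$$
Let $\tau_q$ be the total variation of $\omega(m_i-m_{i'})$ on $[\sigma_q,\sigma_{q+1}]$, so that $\sum_q\tau_q\le3456\varepsilon$. We claim that
$$D(\sigma_{q+1})-D(\sigma_q)\le\begin{cases}\tau_q-1/(2N)&\text{if }\sigma_{q+1}=\sigma_q+1,\\ \tau_q+9/N&\text{otherwise.}\end{cases}$$

In the first case, $N_i$ grows by one and $N_{i'}$ is unchanged. In the second case, if $i'$ is not selected in between, then $D$ grows by at most $\tau_q$. If $i'$ is selected, then $D\le0\le D(\sigma_q)$ at its last selection. From that time on, $D$ grows by at most $\tau_q+9/N$. This proves the claim.

Let $Q$ be the number of indices $q<M$ in the second case. Summing over $q$ and using $D(\sigma_M)\ge0$, we get
$$\frac{19Q}{2N}\ge\frac{M-1}{2N}-4005\varepsilon-\frac9N\ge\frac14-4005\varepsilon-\frac{10}N\ge0.24 .$$
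Hence $Q\ge N/40$.

*Step 3: Most departures are pivotal.* Take $q$ in the second case, and let $\sigma=\sigma_q+1$. Then $j_\sigma=i$ and $j_{\sigma+1}\ne i$. Write $\chi=\omega_{\sigma-1}-\omega_\sigma\ge0$, and suppose that
$$Z_\sigma^-=Z^\circ_\sigma=0\qquad\text{and}\qquad\chi<1/(36\varepsilon N).\tag{11}$$

Replace $v_{\sigma\ell}$ by $i$. The normalized reward of stage $\sigma$ is then at least $A$, so $m_i$ grows by at least $(A-1)/N$. Between the times $\sigma-1$ and $\sigma$, the index $J_i$ thus grows by at least
$$\frac{A-1}{16N}-\frac9N-54\varepsilon\chi\ \ge\ \frac3N-54\varepsilon\chi\ >\ 54\varepsilon\chi .$$
Every other index $J_j$ changes by $-\chi m_j\le54\varepsilon\chi$. This includes $j=0$, since $m_0\ge0$. As $J_i$ was maximal at time $\sigma-1$, it is the strict maximum at time $\sigma$ after the replacement. So stage $\sigma+1\le s$ is pivotal.

The first condition in (11) fails for at most $V_i/A\le\varepsilon N$ indices $q$. The second fails for at most $144\varepsilon N$ of them, because $\omega$ decreases by at most $4$ in total. Therefore
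$$P_i(s)\ge N/40-145\varepsilon N\ge N/50\ge n_i(s)/50 .\qquad∎$$

### C.5. Conclusion

We show that $m_i\le\mu B_i/4$ for every decoy and at all times. This is clear if $n_i=0$. Otherwise $\alpha_0\le N_iB_i$, so the last term of (9) is at most $\mu N_iB_i/8$. There are two cases for the other terms.

- If $B_i\ge16$, then $2\mu n_i\le\mu N_iB_i/8$.
- If $B_i<16$, then $2\mu n_i-100\mu P_i\le0$ by Lemma C.3.

In both cases, $S_i\le\mu N_iB_i/4$, as claimed.

Let $B=\max_{i\in[k]}B_i$. By (6), the identity $\mu\sqrt k=8$, and Lemma C.2,
$$I_\star\le\frac{\mu\sqrt k}{16}B+\frac B4=\frac34B<(1-3\varepsilon)B\le\max_{i\in[k]}I_i .$$
So $\star$ is never played on the event (9). Every round then costs at least $\Delta=1/(k^3\ell)$, which proves Theorem 3. ∎

**Remark C.4 (actual regret).** Let $T=s\ell$. By (10), the total reward collected is at most $\ell\Delta(s+4kAy)$. Moreover, $4kAy\,\ell\Delta\le\Lambda/(2\sqrt k)\le\beta_1$. Since $\star$ pays exactly $2\Delta$ per round, the actual regret is at least $\Delta T-\beta_1$ on the event constructed in Lemma C.1.
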